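# Arbitrarily Tight LP Bounds for the Shared Multicast Tree Problem in the Plane

Claude

*Autonomous unpublished manuscript*

**Small sets of destinations close the gap for path-loss exponents above 2**

**Abstract** The Shared Multicast Tree problem (SMT) asks for one tree along which every destination of a wireless network reaches all the others with minimum total energy. Ivanova and Haugland observed that constraints on pairs of destinations give nearly tight LP bounds on small random instances. We extend these constraints to sets of at most $r$ destinations. For fixed $r$, the resulting relaxation has polynomial size, and its constraints depend on the geometry only through the order of the distances from each device. We prove that for every path-loss exponent $\alpha>2$ and every $\varepsilon>0$, some $r=r(\alpha,\varepsilon)$ gives integrality gap at most $1+\varepsilon$ on all instances in the Euclidean plane. Source frequencies are arbitrary, so the result includes minimum energy broadcast and multicast. The value of $r$ is very large, and the case $\alpha=2$ is not covered.

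**Keywords** Wireless communication, shared multicast tree, LP bound, integrality gap, LP hierarchy

## 1 Introduction

A wireless device reaches all receivers within its range by one transmission, and pays only for the most distant one. When a group of devices share a single routing tree, the power that a device needs depends on the neighbour from which the message arrives. SMT is the problem of choosing the tree so that the average energy per message is minimal.

Ivanova and Haugland [1] strengthen the LP relaxation of SMT by a flow between every two destinations. Their best bounds are nearly tight in experiments. It is natural to ask whether triples, quadruples and larger sets remove the remaining gap, and whether the size of these sets must grow with the network. In the plane, a constant size suffices for any prescribed accuracy. Let $\mathrm{LP}_r$ denote the bound obtained from sets of at most $r$ destinations, as defined in Section 3.

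**Theorem 1** *For every $\alpha>2$ and $\varepsilon>0$ there is an integer $r$ such that*
$$\mathrm{LP}_r\le \mathrm{OPT}\le(1+\varepsilon)\,\mathrm{LP}_r$$
*for all instances with devices in the Euclidean plane and power requirements $p_{ij}=|ij|^\alpha$, whatever the destinations and the source frequencies.*

No assumption is made on the density or the spread of the devices. Two features make the proof harder than a partition into small independent parts. The cost of a long row of devices depends on the direction in which it is traversed, so distant parts must agree on directions. Moreover, a fractional solution may use transmissions of unboundedly many scales above the same place, each with a tiny value.

### 1.1 Related work

Minimum energy broadcast was introduced in [2], and shared trees in [3]. Integer programming models for shared trees appear in [1,4]. Published approximation ratios for geometric instances include 4.2 for broadcast [5] and 145 for shared multicast [6].

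For the Steiner tree problem, Polzin and Vahdati Daneshmand [7] introduced flows common to several terminals, and Filipecki and Van Vyve [8] proposed a path-based hierarchy. Our formulation combines common flows with consistency constraints in the style of Sherali and Adams [9]. Constant levels of the hierarchy of [9] are known to give gap $1+\varepsilon$ for local problems such as vertex cover in planar graphs [10]. Approximation schemes for planar Steiner trees [11,12] use dynamic programming instead. We know of no earlier convergence theorem for an LP hierarchy for SMT or for minimum energy broadcast.

Several ideas in the proof are borrowed. Removing parts with a cheap boundary is familiar from planar approximation schemes, see [13]. Lemma 5 follows Le [12] in combining a hitting set for balls with rooted path separators, and it uses the VC-dimension argument of [14]. The analysis in Section 5.4 is inspired by Jones's travelling salesman theorem [15].

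### 1.2 Assumptions and notation

The set $V$ consists of $n$ distinct points in the plane, called devices. The destinations form a set $D\subseteq V$ with $|D|\ge2$. We write $|ij|$ for Euclidean distance, $p_{ij}=|ij|^\alpha$ with $\alpha>2$, and $p_{\min}=\min_{i\ne j}p_{ij}$. For a tree $T$, the smallest subtree containing a set $S$ is $T[S]$.

We use the following known facts.

- **(F1)** The devices in a square of side $t$ have a spanning tree of total power $O(t^\alpha)$. This follows by summing over the levels of a quadtree, since $\alpha>2$.
- **(F2)** In a Delaunay triangulation, the devices in any closed disk induce a connected subgraph [16]. Any two devices $i,j$ are joined by a path of total power at most $p_{ij}$. Indeed, if $ij$ is not an edge, the disk with diameter $ij$ contains a third device $k$, and $p_{ik}+p_{kj}\le p_{ij}$.
- **(F3)** For every $\Delta>0$, a planar graph with edge lengths has a random partition into sets of diameter at most $\Delta$ that splits each ball of radius $t$ with probability $O(t/\Delta)$ [17].
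- **(F4)** In a weighted set system of bounded VC-dimension, some $O(\xi^{-1}\log \xi^{-1})$ elements meet every set that has more than a fraction $\xi\le1/2$ of the weight [18].
- **(F5)** Let a vertex-weighted planar graph have a rooted spanning forest with $k$ components. Then some $O(\sqrt k)$ paths of the forest, each ending at a root, can be deleted so that every remaining component has at most half of the weight [12, Section 2].
- **(F6)** The undirected cut relaxation of the Steiner tree problem has integrality gap at most 2 [19].

Section 2 defines the problem, and Section 3 gives the formulation. Section 4 represents a fractional solution by a network, which is decomposed in Section 5. Section 6 proves Theorem 1, and Section 7 concludes.

## 2 Shared Broadcast and Multicast Tree Problem

Let $\mu$ be a probability distribution on $D$. In a tree $T$ containing $D$, the *load* of a vertex $v$ for the source $s$ is the largest power of an edge at $v$ that does not lead towards $s$. It is zero if there is no such edge. The load of $v$ is the average of this quantity under $\mu$, and $c(T)$ is the sum of all loads.

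**Problem 1** Find a tree $T$ with $D\subseteq V(T)\subseteq V$ that minimizes $c(T)$.

The optimal value is OPT. Uniform $\mu$ gives the objective of [1] divided by $|D|$. A point mass gives minimum energy multicast, and $D=V$ gives the broadcast versions.

Moving a source along a path of the tree changes its cost by at most the total power of that path. We also need to merge vertices of a tree. The next lemma holds for arbitrary nonnegative edge powers. Each vertex may also have a *floor*, which is included in the maximum defining its load.

**Lemma 1** *Given a partition of the vertices of a tree, merge each class into one vertex that has the largest floor of the class. Edges can be deleted at random so that the result is a tree, and the expected load of each class is at most the sum of the loads of its members.*

*Proof* It suffices to merge two vertices $a,b$. If they are adjacent, delete the edge between them. Otherwise, let $e_a,e_b$ be the end edges of the $a$–$b$ path. Let $A$ and $B$ be the components of $a$ and $b$ after removal of the edges of this path.

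Draw an auxiliary source conditioned on lying in $A\cup B$. Delete $e_b$ if it lies in $A$, and $e_a$ otherwise. If $A\cup B$ has probability zero, delete either edge. Messages from $A\cup B$ enter the path at each end with the same probability as before. Hence all vertices other than $a,b$ keep their expected loads.

The load of the merged vertex is at most the sum of one term for the edge set $E_a$ at $a$ and one for the edges at $b$. Let $Q(F)$ be the maximum of the floor of $a$ and the powers in $F$. The first term can change only if the actual and the auxiliary source are some $s\in A$ and $t\in B$, in either order. The two orders are equally likely. Let $e$ be the edge by which $s$ reaches $a$, omitted if $s=a$. The two orders contribute
$$Q(E_a\setminus\{e,e_a\})+Q(E_a)\le Q(E_a\setminus\{e\})+Q(E_a\setminus\{e_a\}),$$
and the right-hand side is their former contribution. The term for $b$ is symmetric. □

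## 3 Formulation Based on Subsets of Destinations

### 3.1 Formulation

Let $S\subseteq D$ with $2\le|S|\le r$. A *routing table* of device $i$ for $S$ is a non-constant map $\kappa:S\to V$ such that $\kappa(t)=i$ if and only if $t=i$. Define
$$g^S_{i\kappa}=\begin{cases}1&\text{if } i\in T[S]\text{ and }\kappa(t)\text{ is the next hop from }i\text{ to }t\text{ for all }t\in S\setminus\{i\},\\0&\text{otherwise,}\end{cases}$$
$$y^s_{ij}=\begin{cases}1&\text{if }i\text{ uses power }p_{ij}\text{ for messages from }s,\\0&\text{otherwise.}\end{cases}$$

For a source $s\in S$, the *receivers* of $(i,\kappa)$ are the devices in $\kappa(S)\setminus\{i,\kappa(s)\}$. Let $P^s(i,\kappa)$ be the largest power from $i$ to a receiver, or zero if there is none. The bound $\mathrm{LP}_r$ is

$$\min\ \sum_{s\in D}\mu_s\sum_{i\ne j}p_{ij}y^s_{ij}\tag{1a}$$

subject to $g,y\ge0$ and, for all such $S$,

$$\sum_\kappa g^S_{i\kappa}=1\qquad i\in S,\tag{1b}$$

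$$\sum_{\kappa:\,\kappa^{-1}(j)=J}g^S_{i\kappa}=\sum_{\kappa:\,\kappa^{-1}(i)=S\setminus J}g^S_{j\kappa}\qquad i\ne j,\ \emptyset\ne J\subsetneq S,\tag{1c}$$

$$\sum_{\kappa:\,\kappa|_{S'}=\kappa'}g^S_{i\kappa}=g^{S'}_{i\kappa'}\qquad S'\subset S,\ \kappa'\text{ a table of }i\text{ for }S',\tag{1d}$$

$$\sum_{\kappa:\,P^s(i,\kappa)\ge p_{ij}}g^S_{i\kappa}\le\sum_{k:\,p_{ik}\ge p_{ij}}y^s_{ik}\qquad s\in S,\ i\ne j.\tag{1e}$$

By (1c), the two ends of an edge agree on how it splits $S$. By (1d), tables are consistent under restriction. For $|S|=2$, the constraints are the symmetric pair flows of [1] together with inequality (2i) of that paper.

Every tree gives a feasible solution of the same cost or less, so $\mathrm{LP}_r\le\mathrm{OPT}$. The model has size $n^{O(r)}$. Appending it to any model of [1] can only raise the bound.

### 3.2 Local trees

Fix an optimal solution, and let $s_0\in D$ minimize $\sum p_{ij}y^{s_0}_{ij}$. This sum is at most $\mathrm{LP}_r$. Put $z^S_{ij}=\sum_{\kappa:\,j\in\kappa(S)}g^S_{i\kappa}$, which is symmetric in $i,j$ by (1c).

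**Lemma 2** *(a) For every $S\ni s_0$ there is a random finite tree $T_S$ whose vertices are copies of devices, with exactly one copy of each member of $S$. The expected number of copies of $i$ with routing table $\kappa$ is at most $g^S_{i\kappa}$. For $S'\subseteq S$, the expected number of copies of an edge $ij$ in $T_S[S']$ is at most $z^{S'}_{ij}$.*

*(b) For any $S$ and $s\in S$, let $o(i,\kappa)$ be the number of receivers. Then $\sum_{i,\kappa}g^S_{i\kappa}\,(o(i,\kappa)-1)^+\le|S|$.*

*Proof* (a) Draw a table at $s_0$ according to (1b). For each generated pair $(i,\kappa)$ and each of its receivers $j$ for the source $s_0$, create a new copy of $j$. Draw its table from those on the right-hand side of (1c) with $J=\kappa^{-1}(j)$, with probabilities proportional to $g$.

A table determines the preceding device and the set $J$. By induction on the depth, (1c) therefore bounds the expected number of occurrences of each table, up to that depth, by its variable. So the tree is almost surely finite. Each $t\in S$ is passed along one branch until it is reached. The last claim follows from (1d).

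(b) Summing (1c) over all $i,j$ and all $J\not\ni s$, and using (1b), gives $\sum g^S_{i\kappa}(o(i,\kappa)-1)=-1$. Tables without receivers occur only at members of $S$, and have total value at most $|S|$. □

## 4 Networks Carrying a Fractional Solution

From now on $\varepsilon<1$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides factors depending only on $\alpha$ and $\varepsilon$.

### 4.1 Wires and links

Let $\mathbb G$ be a Delaunay triangulation of $V$, viewed as a metric graph in which edge $ij$ is a segment of length $p_{ij}$. Attach a half-line to each device, and call the resulting space $(\mathbb X,\delta)$. The *height* of a point is its distance from $\mathbb G$. Distances refer to $\delta$ unless they are called Euclidean.

A *network* is a finite multigraph with vertices placed in $\mathbb X$. Each edge $e$ has a *mass* $m_e\ge0$ and a *length* $|e|$ that is at least the distance between its ends. There are two kinds of edges.

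- A *wire* runs along a path in $\mathbb X$ of length at most $|e|$, and may be subdivided.
- A *link* joins points on the half-lines of two devices $i,j$, and has $|e|\ge p_{ij}$. It has no interior points. Its *Euclidean length* is $|ij|$.

The *cost* of a tree of wires and links is its total wire length plus its total load. Here a link has power $|e|$ and a wire has power zero.

**Observation 1** *A tree of wires and links that contains the destinations has cost at least* OPT.

*Proof* Project the half-lines to their devices. Cut each edge of $\mathbb G$ at a uniformly random point, and move the two sides to the corresponding ends. Wires become walks on devices, of no larger expected total power. Now merge the copies of each device by Lemma 1. □

The *weight* of an edge is $m_e|e|$. It is spread evenly along a wire, and divided equally between the ends of a link. This defines a measure $w$ on the network.

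### 4.2 The initial network

Let $t_k=M_0^{k+\vartheta}$ for $k\in\mathbb Z$, where $M_0$ and $\vartheta$ are chosen below. An edge $ij$ has *band* $k$ if $t_k<|ij|\le t_{k+1}$. Obtain $T_S^+$ from $T_S$ by giving each vertex $i$ a new neighbour $i_k$ for each band $k$ used at $i$, and replacing each edge $ij$ of band $k$ by $i_kj_k$.

A *sketch* maps all possible vertices $i,i_k$ to vertices of a network. It maps each possible edge between them either to one link or to a possibly trivial walk of wires. It does not depend on $S$. The images of the destinations are the *terminals*. For a link $e$, let $z^S_e$ be the sum of $z^S_{ij}$ over the edges mapped to $e$.

**Lemma 3** *There are a network $N_0$, a sketch and numbers $\Lambda^s(x)\ge0$ with the following properties.*

- *(N1) Both ends of every link $e$ have height $\Omega(|e|)$. The links of Euclidean length $O(t)$ with an end above a given disk of radius $t$ have total weight $O(t^\alpha)$.*
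- *(N2) Each edge $e$ lies in the image of $T_S^+$ with probability at most $m_e$.*
- *(N3) For a source $s\in S$, the vertices of $T_S^+$ mapped to $x$ have expected total load at most $\Lambda^s(x)$, where edges have the power of their image. Moreover, $\sum_s\mu_s\sum_x\Lambda^s(x)\le(1+\varepsilon)^2\mathrm{LP}_r$.*
- *(N4) If $s\in S$ and $H$ is a set of links of length at most $\ell$, then $\sum_{e\in H}z^S_e|e|\le\sum_{x\in V(H)}\Lambda^s(x)+|S|\ell$.*
- *(N5) The terminals lie on a connected set $\Gamma$ of wires of mass 1 in $\mathbb G$, called the skeleton, which the sketch does not use. The other wires have weight at most $\varepsilon\,\mathrm{LP}_r$, and $w(N_0)=O(\mathrm{LP}_r)$.*

*Proof* Let $\gamma>0$ be small. For each band $k$ that occurs, take a square grid of side $\gamma t_k$. For each nonempty square $Q$, create a vertex $(k,Q)$ at height $(\gamma t_k)^\alpha$ above a chosen device of $Q$. By (F1), it can be joined to all devices of $Q$ by a tree of wires of length at most $C_\alpha(\gamma t_k)^\alpha$.

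Map $i$ to itself, $i_k$ to $(k,Q)$ where $i\in Q$, and the edge $ii_k$ into this tree. Map $i_kj_k$ to a link between the images of its ends, with one link for each such pair of squares. Its length is the power between the two chosen devices plus $2(\gamma t_k)^\alpha$. For small $\gamma$, this is at most $(1+\varepsilon)p_{ij}$.

Put $\psi_k(t)=(1+\varepsilon)\min(t,t_{k+1})^\alpha$ for $t>t_k$, and $\psi_k(t)=0$ otherwise. Define
$$\Lambda^s(k,Q)=\sum_{i\in Q}\sum_jy^s_{ij}\psi_k(|ij|),$$
and let $\Lambda^s$ vanish elsewhere. Since $\psi_k$ is nondecreasing, (1e) and Lemma 2(a) give the load bound. We have $\sum_k\psi_k(t)\le(1+\varepsilon)(t^\alpha+\sum_{t_k<t}t_k^\alpha)$. For uniform $\vartheta\in[0,1]$, the last sum has mean $t^\alpha/(\alpha\ln M_0)$. A large $M_0$ and a suitable $\vartheta$ give (N3).

For (N4), note that by (1c), $z^S_{ij}$ is the value of the tables at $i$ with receiver $j$ plus the value of those at $j$ with receiver $i$. For one table, the links of $H$ to its receivers have total length at most the longest of them plus $(o-1)^+\ell$. Apply (1e) and Lemma 2(b).

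Let $E(i,j)$ consist of the network edges on the images of the paths $i,i_k,j'_k,j'$ with $|ij'|\le|ij|$. Let $m_e$ be the smaller of 1 and $\sum_{i,j:\,e\in E(i,j)}y^{s_0}_{ij}$. Then (1e) gives (N2). The sets $E(i,j)$ are cheap. With $t=\min(|ij|,t_{k+1})$, band $k$ involves at most an absolute constant times $(t/\gamma t_k)^2$ squares. Summing over the bands, the wires of $E(i,j)$ have length at most $C'_\alpha\gamma^{\alpha-2}p_{ij}$, and its links have length $O(p_{ij})$. Choose $\gamma$ with $C'_\alpha\gamma^{\alpha-2}\le\varepsilon$.

By (N2), the masses are feasible for the undirected cut relaxation. So (F6) gives a Steiner tree of length $O(\mathrm{LP}_r)$. Route it in $\mathbb G$ and add it as $\Gamma$. This gives (N5).

Finally, band $k$ contributes weight $O(t^2t_k^{\alpha-2})$ to the sum in (N1), and only bands with $t_k=O(t)$ contribute. □

### 4.3 Regions and crossings

A *region* $A$ is a finite union of vertices and intervals of wires. A *crossing* of $A$ is a point where a wire enters or leaves $A$, or the inner end of a link with exactly one end in $A$. Crossings are counted separately for each edge. A crossing $z$ has the mass $m(z)$ of its edge, and $\mathrm{cr}(A)$ is the total mass of the crossings. By (N1), a link with an end $z$ has length $O(\delta(z,x))$ for every $x\in\mathbb G$.

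Let $f$ be 1-Lipschitz, and let $m_f(t)$ be the mass with which edges inside $A$ pass the level $f=t$. Then
$$\int m_f(t)\,dt\le w(A).\tag{2}$$
In particular, every interval $[t_0,t_1]$ with $t_0>0$ contains a level $t$ with
$$t\,m_f(t)\le w(A)/\ln(t_1/t_0).\tag{3}$$

## 5 Decomposition of the Network

Let $\beta$ be the reciprocal of a sufficiently large integer, and put
$$K=\beta^{-5},\qquad M=e^{K^2},\qquad \nu=\beta^2/M^2.$$
A *constant* may depend on $\alpha$, $\varepsilon$ and $\beta$. The factors in $O(\cdot)$ do not depend on $\beta$. All radii and sizes used in Sections 5.2–5.4 are at least a constant multiple of $p_{\min}$. Fix $d_{\min}>0$ below this bound.

### 5.1 Clusters

A region $U$ is a *cluster of size* $d\in\{d_{\min},2d_{\min},4d_{\min},\dots\}$ if some tree $B_U\subseteq\mathbb G$ satisfies $\mathrm{diam}(U\cup B_U)\le d$ and
$$d+|B_U|+\sum_zm(z)\big(\delta(z,B_U)+\nu d\big)\le\beta\,w(U).$$
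The sum is over the crossings of $U$.

While a cluster exists, take one of smallest size and remove it as follows.

1. If $U$ contains terminals, choose one of them, $b$, and extend $B_U$ to $b$. Otherwise let $b$ be any point of $B_U$.
2. Replace $U$ by a copy of $B_U$ made of wires of mass 1.
3. At each crossing, continue the edge by a wire of the same mass to the nearest point of $B_U$. A crossing link becomes a wire.
4. If the skeleton meets $U$, reconnect it in the same way through a second copy of $B_U$ containing $b$.

The new sketch maps to $b$ whatever was mapped into $U$, and uses the new wires to get there. Properties (N1)–(N4) persist, and the skeleton still connects the terminals.

Each step adds weight $O(\beta)w(U)$ and removes weight $w(U)\ge d_{\min}$. So the process ends. Treat the final network as one more region $U$, with $d=w(U)$ and $B_U=\{b\}$ for a terminal $b$. Altogether,
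$$\sum_Uw(U)\le2w(N_0).\tag{4}$$

Fix one such $U$ with at least two terminals, in the network from which it was removed. Then $d\ge p_{\min}$. No smaller cluster exists. Hence every region $A$ and tree $B\subseteq\mathbb G$ with $\mathrm{diam}(A\cup B)\le d'$, where $d_{\min}\le d'\le d/4$, satisfy
$$w(A)\le\frac2\beta\Big(d'+|B|+\sum_zm(z)\big(\delta(z,B)+\nu d'\big)\Big).\tag{5}$$

**Lemma 4** *Let $d_{\min}\le\rho\le\beta^2d$. If a region $A$ lies within distance $\rho$ of a finite set $Y\subseteq\mathbb G$, then*
$$w(A)=O(\beta^{-2})\,\rho\,\big(|Y|+\mathrm{cr}(A)\big).$$

*Proof* Apply (F3) with diameter $k\rho$ to a fine subdivision of $\mathbb G$. Assign every point of $\mathbb X$ to the part of its nearest vertex. Let $f(x)$ be the distance from the projection of $x$ on $\mathbb G$ to the complement of its part. Draw $\theta$ uniformly from $[\rho,2\rho]$. For each part $Q$, let $A_Q$ consist of the points of $A\cap Q$ with $f>\theta$.

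A point has $f\le2\rho$ with probability $O(1/k)$. A link $e$ has ends in different parts with probability $O(|e|/k\rho)$. Together with (2), this shows that in expectation
$$\sum_Qw(A_Q)\ge w(A)/2,\qquad\rho\sum_Q\mathrm{cr}(A_Q)\le\rho\,\mathrm{cr}(A)+O(w(A)/k).$$

Each point of $A_Q$ is within $\rho$ of $Y\cap Q$. Apply (5) to every nonempty $A_Q$, with a tree of length $O(k\rho|Y\cap Q|)$ through $Y\cap Q$. Summing gives
$$w(A)=O(\beta^{-1})\big(k\rho|Y|+\rho\,\mathrm{cr}(A)+w(A)/k\big).$$
Take $k=O(1/\beta)$ large enough to absorb the last term. □

### 5.2 Pieces

**Lemma 5** *There is a tree $B\subseteq\mathbb G$ containing $b$, and a set of marked links, with the following properties. The length of $B$ and the weight of the marked links are at most $\beta^3w(U)$. The ends of a marked link $e$ are within $O(|e|)$ of $B$. After the marked links and the points placed on $B$ are deleted from $U$, every component with a terminal has weight at most $C_0d$, for a constant $C_0$.*

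*Proof* For the final network, take $B=\{b\}$. Otherwise $U$ has diameter at most $d$. We first show how to halve a region $A\subseteq U$ of weight $xd$, for large $x$.

Links in $A$ have Euclidean length at most some $t=O(d^{1/\alpha})$. Consider the disks of radius $3t$ centred on a grid of spacing $t$. Assign each link of $A$ to one such disk that contains the link's diametral disk, and ignore disks to which nothing is assigned. By (N1), each disk receives weight $O(d)$. The disks fall into $O(1)$ classes of pairwise disjoint disks.

Insert a middle vertex in each edge of $\mathbb G$. Represent a disk by its devices and the subdivided edges between them. This subgraph is connected by (F2).

Within one class, consider the sets of disks met by the open balls of this graph. This set system has VC-dimension at most 4. Suppose that five disks are shattered, and form their Voronoi regions, breaking ties by index. Each pair of the five is met by a ball that misses the other three. Shortest paths from its centre to the two disks stay in their two regions. So the five connected regions are pairwise adjacent, which contradicts planarity.

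Apply (F4) to each class with $\xi=x^{-1/2}$. This selects $k=O(\sqrt x\log x)$ disks. Let $Y$ be their union together with $b$. Take a shortest-path forest from $Y$, and contract each component of $Y$ to a root. Before it reaches $Y$, a path of the forest stays in a ball that misses the selected disks. It therefore meets disks of total weight $O(\xi xd)$ there.

Give each device the weight of $A$ on its half-line, and each middle vertex the weight of $A$ on its open edge. Apply (F5). Let $W$ consist of the devices in $Y$ and on the $O(\sqrt k)$ paths, together with both neighbours of each middle vertex on these paths. Mark every link of $A$ whose diametral disk contains a device of $W$. The marked weight is $O(\sqrt k\,\xi x+k)d=O(x^{0.8})d$.

Only devices of $W$ within distance $O(d)$ of $b$ can meet $A$ or mark a link. By (F1), they are joined to $b$ by a tree of length $O(kd)$, since only the last $O(d)$ of each path is needed.

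Delete the marked links and the points placed at $W$. By (F2), the ends of an unmarked link lie above devices joined by a path that avoids $W$. A middle vertex in the separator has both neighbours in $W$. Thus a remaining component with a terminal lies above one component left by the separator, and has weight at most $xd/2$.

Repeat this in every component that has a terminal and weight above $C_0d$. Each step costs $O(x^{-0.2})$ per unit of weight, and $x$ at least halves. The total is $O(C_0^{-0.2})w(U)$. Choose $C_0$ large. □

**Lemma 6** *There are disjoint regions $P\subseteq U\setminus\{b\}$, called pieces, and a tree $O_U$ of wires in $\mathbb G$ that contains $b$ and all terminals of $U$ outside the pieces, such that*
$$|O_U|+\sum_P\ \sum_{z\text{ crossing of }P}m(z)\,\delta(z,O_U)=O(\beta)w(U).$$
*Each piece satisfies $w(P)\le C_0d$ and $d\cdot\mathrm{cr}(P)\le C_1w(P)$, for a constant $C_1$.*

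*Proof* Apply (3) to $f=\delta(\cdot,B)$. This gives $\rho\le\beta^3\nu d$, at least a constant multiple of $d$, with $\rho\,m_f(\rho)\le\beta^3w(U)$. Let $A$ be the part of $U$ within $\rho$ of $B$.

We have $\mathrm{cr}(U)\le w(U)/\nu d$, so $\rho\,\mathrm{cr}(A)=O(\beta^3)w(U)$. The set $A$ is within $2\rho$ of $O(1+|B|/\rho)$ points of $B$. Lemma 4 gives $w(A)=O(\beta)w(U)$.

Delete $A$ and the marked links from $U$, and consider the components that contain terminals. Their crossings come from crossings of $U$, from the level $\rho$, or from marked links. In all three cases, the sum of $m(z)\delta(z,B\cup B_U)$ is $O(\beta)w(U)$. A marked link with an end outside $A$ has length $\Omega(\rho)$. Hence the total crossing mass is at most $C_2w(U)/d$ for a constant $C_2$.

Put $C_1=C_2/\beta$. The components with $d\cdot\mathrm{cr}(P)>C_1w(P)$ have total weight at most $\beta w(U)$, and we reject them. The others are the pieces.

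Take $B\cup B_U$, the skeleton inside $A$ and inside the rejected components, and shortest paths from the corresponding skeleton crossings to $B\cup B_U$. Let $O_U$ be a spanning tree of this union. □

### 5.3 Windows

Fix a piece $P$. A *cell* is a region $X\subseteq P$ equipped with the following data.

- It has two *hubs* $a_X,b_X\in\mathbb G$. We put $L(X)=\delta(a_X,b_X)$.
- It has a *size* $d(X)$, and the diameter of $X$ together with its hubs is $O(d(X))$.
- Each crossing $z$ has a *price* $\pi_X(z)$, and lies within $O(\pi_X(z))$ of a hub.

Put $\partial X=\sum_zm(z)\pi_X(z)$. A cell is *spanned* if $L(X)\ge d(X)$ and the skeleton inside $X$ joins the hubs. A *bundle* is a set of terminals together with a tree of wires joining them.

**Lemma 7** *For each $\eta>0$ there is $c>0$, depending only on $\eta,\alpha,\varepsilon,\beta$, with the following property. Let $p_{\min}\le\Delta\le\beta^2d/\eta$. Let $Z\subseteq P$ be a region with $w(Z)\le\Delta$ whose terminals lie on a curve of length at most $\Delta$ in $\mathbb G$.*

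*Then there are at most $1/c$ disjoint cells in $Z$, called windows, and at most $1/c$ bundles that partition the remaining terminals of $Z$. Each window $X$ contains a terminal, has size in $[c\Delta,\eta\Delta]$, and has prices at least $d(X)/K$. The sum of all $\partial X$, the sizes of the unspanned windows and the lengths of the bundles is at most*
$$O(w(Z)/K)+\eta\Delta\,(1+\mathrm{cr}(Z)).$$

*Proof* Let $\zeta$ be small in terms of $\eta$ and $\beta$. Take integers $m_0\mid m_1\mid m_2\mid\cdots$ with $m_0\ge1/\zeta$ and $\ln(m_{i+1}/m_i)\ge m_i/\zeta$. Divide the curve into $m_i$ equal arcs, and replace each arc by a shortest path. The lengths of these polygons are nondecreasing in $i$ and at most $\Delta$. So for some $i\le1/\zeta$, the polygons for $m=m_i$ and $m'=m_{i+1}$ differ in length by at most $\zeta\Delta$. Every terminal of $Z$ is within $\rho_0=\Delta/m'$ of a vertex of the finer polygon.

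The finer polygon consists of $m$ paths $Q_1,\dots,Q_m$, one for each coarse arc. Let $\varphi_l$ be the distance from the start of $Q_l$. The *excess* of a subpath of $Q_l$ is its length minus the increase of $\varphi_l$ along it. Excess is nonnegative and additive, and its total is at most $\zeta\Delta$.

Call a subpath between polygon vertices *bad* if its length is at least $\rho_0$ and its excess is more than half its length. A subfamily of the bad subpaths covers their union with multiplicity at most two, and so has total length at most $4\zeta\Delta$. The union is therefore within $\rho_0$ of a set $Y$ with $\rho_0|Y|=O(\zeta\Delta)$.

Let $G_l$ be the set of polygon vertices of $Q_l$ that lie in no bad subpath. Then
$$\delta(x,x')\le\rho_0+2|\varphi_l(x)-\varphi_l(x')|\qquad x,x'\in G_l.\tag{6}$$

Apply (2) to the $m$ functions $\delta(\cdot,G_l)$. For some $\rho\in[\rho_0,\Delta/m]$, the total mass passing their level $\rho$ is at most $\zeta\Delta/\rho$. Let the *tube* $Z_l$ consist of the points of $Z$ within $\rho$ of $G_l$ that lie in no earlier tube. Then
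$$\rho\sum_l\mathrm{cr}(Z_l)=O(\zeta\Delta)(1+\mathrm{cr}(Z)).\tag{7}$$

Slice $Z_l$ at levels of $\varphi_l$ with spacing $K\rho$. By (2), the offsets can be chosen so that the total mass cut is $O(w(Z)/K\rho)$. The windows are the slices that contain terminals, and their size is $K\rho$. There are $O(m')$ of them.

By (6), the crossings created at one slicing level are within $O(\rho)$ of each other. Place a hub near them on each side of the window, and give these crossings price $\rho$. A side without such crossings gets any hub within $O(K\rho)$ of the window. All other crossings get price $K\rho$.

If a skeleton path inside the window joins its two slicing levels, use its ends as the hubs. The window is then spanned. Each component of $\Gamma\cap Z_l$ has a crossing of $Z_l$, because $b\notin Z$. Such a component meets at most two unspanned windows, and every window meets the skeleton. Thus the unspanned windows have total size at most $2K$ times (7).

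The remaining terminals are within $2\rho_0$ of $Y$. Choose $\rho'\in[2\rho_0,2\rho_0/\sqrt\zeta]$ by (3), and let $A$ be the part of $Z$ within $\rho'$ of $Y$. Then
$$\rho'\big(|Y|+\mathrm{cr}(A)\big)=O\big(\Delta/\ln(1/\zeta)\big)(1+\mathrm{cr}(Z)).$$
Lemma 4 bounds $w(A)$ by $O(\beta^{-2})$ times this quantity. Join each skeleton crossing of $A$ to its nearest point of $Y$. Together with $\Gamma\cap A$, this gives at most $|Y|$ bundles. For small $\zeta$, all the claimed bounds follow. □

### 5.4 Straight and ordinary cells

We now build a rooted tree of nested regions. Its root is $P$, all other nodes are cells, and siblings are disjoint. The *shell* of a node is its region minus those of its children.

**Proposition 1** *For some constant $R$, every piece $P$ has such a tree, with nodes labelled straight or ordinary, that has the following properties.*

*(a) The root and the leaves are ordinary. Every node has at most $R$ children, and every root-to-leaf path has at most $R$ ordinary nodes. The terminals in each shell are partitioned into at most $R$ bundles.*

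*(b) We have $\sum_X\partial X=O(\beta^2)w(P)$, and the bundles have total length $O(\beta)w(P)$. Every cell satisfies*
$$w(X)=O(\beta^{-1})\big(d(X)+\partial X\big).\tag{8}$$

*(c) The hubs of a cell $X$ and one arbitrary terminal from each bundle in $X$ can be joined by wires of length at most $R\,d(X)$.*

*(d) A straight cell $X$ has no terminal in its shell. It has an interval of length $d(X)$, which is tiled by the intervals of its children, each at most half as long. The cell and its children share a 1-Lipschitz function $\varphi$ and a map $u:\mathbb R\to\mathbb G$. Each of them is mapped into its interval by $\varphi$, and its hubs are the values of $u$ at the ends of the interval. Every child $X'$ has $L(X')\le(1+2\beta)d(X')$.*

*(e) The straight cells with an ordinary parent have total size at most $R\,w(P)$.*

*Proof* If $P$ has only one terminal, let the root be a leaf. Otherwise, by Lemma 6, the terminals of $P$ lie on a curve whose length is a constant multiple of $w(P)$, and $\mathrm{cr}(P)\le C_0C_1$. Apply Lemma 7 to $P$ with a small constant $\eta$. This gives the windows of round 1. Windows are ordinary, and they satisfy (8) by (5).

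To *discard* a cell means to make it an ordinary leaf whose terminals form one bundle. By (8), its skeleton, together with wires from the skeleton crossings to the hubs and a wire between the hubs, has length $O(\beta^{-1})(d(X)+\partial X)$. This bounds the length of the bundle.

We discard all unspanned windows and all cells with $\partial X>d(X)$. Every other cell has weight $O(d(X)/\beta)$, and its terminals and hubs lie on a tree of length $O(d(X)/\beta)$. A discarded cell contains at most one bundle. This gives (c).

Windows with one terminal are leaves. The remaining windows are *live*. A round treats each live window $X$ as follows.

*Step 1: a local scale.* Put $\varphi=\delta(a_X,\cdot)$. Two terminals $t,t'\in X$ form a *violating pair* if
$$\delta(t,t')>(1+\beta)|\varphi(t)-\varphi(t')|.$$
Let $h(t)$ be the largest distance in a violating pair containing $t$, or $p_{\min}$ if there is no such pair. Minimizing over the terminals of $X$, define
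$$\sigma(x)=\min_t\big(\delta(x,t)+h(t)\big),\qquad\bar\sigma(\theta)=\min_t\big(|\theta-\varphi(t)|+h(t)\big).$$
Let $u(\theta)$ be a terminal attaining the second minimum.

Both functions are 1-Lipschitz, and $\bar\sigma(\varphi(x))\le\sigma(x)$. Any two terminals satisfy $\delta(t,t')\le(1+\beta)|\varphi(t)-\varphi(t')|+h(t)$. Hence, for all points $x$ and terminals $t$,
$$\delta(x,u(\theta))\le5\big(\sigma(x)+|\varphi(x)-\theta|\big),\qquad\sigma(t)\le2\bar\sigma(\varphi(t)).\tag{9}$$

*Step 2: levels.* Draw $\vartheta'$ uniformly from $[0,1]$. For $j\ge1$, put $d_j=M^{-j-\vartheta'}d(X)$ and $\tau_j=d_j/K$. The window has level 0. Give it an interval containing $\varphi(X)$, of length between $d(X)$ and $O(d(X))$.

To subdivide a cell of level $j$, divide its interval into an odd number of equal slots of length in $[d_{j+1},1.3d_{j+1}]$. Choose a cut point in each even-numbered slot. The cut is uniform, conditioned on the mass that passes this level of $\varphi$ inside the cell being at most twice its average over the slot. The resulting intervals $I$ have lengths in $[d_{j+1},4d_{j+1}]$.

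Each $I$ with $\min_I\bar\sigma\le\tau_{j+1}$ gives a child of level $j+1$, namely
$$\{x\in X:\ \varphi(x)\in I,\ \sigma(x)\le\tau_{j+1}\}.$$
Its size is $|I|$, and its hubs are the values of $u$ at the ends of $I$. The subdivision ends because $\bar\sigma\ge p_{\min}$.

A crossing of the child is *lateral* in two cases: its edge lies inside the parent and passes one of the new cuts, or it is a lateral crossing of the parent. The window itself has no lateral crossings. A lateral crossing $z$ gets price $\sigma(z)$, which is valid by (9) and (N1). All other crossings get price $|I|$.

Links at points of the child have length $O(\tau_{j+1})<d_{j+1}$. So its lateral crossings come from the two cuts that created the ends of $I$. By (2) and the conditioning, each of these cuts has mass $O(M^2/\beta)\le1/\nu$. Thus (5) gives (8) for the child.

A cell of level $j\ge1$ is *straight* if $\bar\sigma\le\tau_{j+1}/2$ on its whole interval, and ordinary otherwise. By (9), a straight cell has no terminal in its shell. All its subintervals $I$ give children, whose hubs are at distance at most
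$$(1+\beta)(|I|+\tau_{j+1})+\tau_{j+1}\le(1+2\beta)|I|.$$
This gives (d).

The interval of an undiscarded ordinary cell of level $j\ge1$ contains a subinterval of length $\tau_{j+1}/4$ on which $\tau_{j+1}/4\le\bar\sigma\le2\tau_j$. A value of $\bar\sigma$ satisfies this for at most two levels. Therefore
$$\text{the undiscarded ordinary cells in }X\text{ have total size }O(KM)\,d(X).\tag{10}$$

We also discard a cell as soon as it has $\lceil K^2M\rceil$ ordinary proper ancestors in this round. By (10), these cells have total size $O(d(X)/K)$.

*Step 3: boundary costs.* There are three kinds of crossings in Step 2.

- Crossings of $X$ cost $O(\mathrm{cr}(X)\,d(X)/M)=O(\partial X)$ over all levels.
- An edge passing the level $\sigma=\tau_j$ costs $O(K\tau_j)$ per unit of mass, over level $j$ and all later levels. By (2) and the choice of $\vartheta'$, the expected total is $O(Kw(X)/\ln M)=O(w(X)/K)$.
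- The cuts of levels up to $j$ have probability density $O(1/d_j)$. So a unit of weight at $x$ causes expected lateral cost $O\big(\sum_{j:\,\tau_j\ge\sigma(x)}\sigma(x)/d_j\big)=O(1/K)$.

Fix an outcome in which the cells of Step 2 have total boundary cost $O(\partial X+w(X)/K)$.

*Step 4: the next windows.* Apply Lemma 7 to the shell $Z$ of every undiscarded ordinary cell $X''$ of this round, including $X$ itself, with $\Delta=\Theta(d(X'')/\beta)$. The resulting windows become children of $X''$ and belong to the next round.

Let $X''$ have level $j$. Each crossing of $Z$ comes from a crossing of $X''$, or of one of its children from Step 2, that has price $\Omega(\tau_{j+1})$. So $\Delta\,\mathrm{cr}(Z)$ is at most a constant times the boundary cost of these cells. Also, $d(X)\le L(X)\le w(X)$, so (10) bounds the sum of all $\Delta$ by a constant times $w(X)$.

For a sufficiently small constant $\eta$, induction on the rounds now shows that each round contributes $O(w(P)/K)$ to the boundary costs, to the sizes of unspanned windows, and to the bundles from Lemma 7. Terminals in $Z$ have $\sigma>\tau_{j+1}$. We may therefore also assume that each new window $X'$, together with its hubs, has diameter at most $\beta\sigma(t)/100$ for every terminal $t\in X'$.

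*Step 5: progress.* Let $X'$ range over the live windows of the next round inside $X$. For a live window, put $\Psi(X)=2|\Gamma\cap X|-L(X)\ge0$. We claim that
$$\Psi(X)-\sum_{X'}\Psi(X')\ge\Omega(\beta)L(X)-O\Big(\partial X+\sum_{X'}\partial X'\Big).\tag{11}$$

Form a metric graph $H$ from $\Gamma\cap X$ as follows. Replace its part in each $X'$ by a shortest path between the hubs of $X'$. Join the skeleton crossings of $X$ and of each $X'$ to the respective hubs. Since $X$ is spanned, $H$ is connected.

Let $f$ be the length of the retained skeleton, and let $e=O(\partial X+\sum\partial X')$ be the length of the joining wires. Then $|H|=f+\sum L(X')+e$. Choose an $a_X$–$b_X$ path $Q$ in $H$. Let $\chi$ be the measure that equals length minus increase of $\varphi$ on $Q$, and length off $Q$. Its total is $|H|-L(X)$.

Let $t$ be a terminal in some $X'$. As $X'$ has two terminals, $h=h(t)\ge\sigma(t)>p_{\min}$. So there is a violating pair $t,t'$ at distance $h$, and $\sigma(t')\le2h$. Both terminals are within $\beta h/50$ of points of $H$. Put $J_t=[\varphi(t)-3h,\varphi(t)+3h]$. We show that $\chi(\varphi^{-1}(J_t))\ge\beta h/50$.

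If one of the two points of $H$ is farther than $\beta h/50$ from $Q$ within $H$, the start of its path to $Q$ supplies this amount. Otherwise $t$ and $t'$ are within $\beta h/25$ of points of $Q$. The violation gives the subpath between these points measure at least $\beta h/2$. This suffices if the subpath stays in $\varphi^{-1}(J_t)$. If it leaves and returns, then $\varphi$ decreases by at least $h$ along its part in $\varphi^{-1}(J_t)$, which also suffices.

Let $J$ be the union of the intervals $J_t$. A subfamily covers $J$ with multiplicity at most two, so $|H|-L(X)\ge\beta|J|/600$. The new shortest paths are mapped into $J$ by $\varphi$, and $\varphi(Q)\supseteq[0,L(X)]$. Hence $L(X)\le|J|+f+e$. Combining the two bounds gives
$$\beta L(X)/600\le2f+\sum_{X'}L(X')-L(X)+2e,$$
which is (11).

*Step 6: stopping.* Perform $\beta^{-3}$ rounds. The total boundary cost is $O(\beta^{-3}w(P)/K)=O(\beta^2)w(P)$. Summing (11) shows that the live windows of these rounds have total $L$ equal to $O(w(P)/\beta)$. In some round this total is $O(\beta^2)w(P)$. Discard the live windows of that round, and delete their descendants.

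All discarded cells now have total size $O(\beta^2)w(P)$, so their bundles have length $O(\beta)w(P)$. This proves (b). Property (a) follows from the construction, and (e) follows from (10). □

## 6 Strength of the LP Bound

Fix a piece $P$. Form the network $N_P$ by replacing everything outside $P$ with one vertex $o$. Join each crossing $z$ to $o$ by a wire of length $\delta(z,O_U)$ and mass $m(z)$. The sketch now maps every destination to $o$ or to a terminal of $P$. This induces a source distribution on $N_P$. Some destination is mapped to $o$, because $b\notin P$.

Let $w'(P)$ be the weight of the non-skeleton wires of $N_P$, and put $\Lambda^s(P)=\sum_{x\in P}\Lambda^s(x)$.

**Proposition 2** *If $r$ exceeds a suitable constant, then $o$ and the terminals of $P$ lie on a tree of wires and links of cost at most*
$$(1+2\beta)\Big(\sum_s\mu_s\Lambda^s(P)+w'(P)\Big)+O(\beta)w(P).\tag{12}$$
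*The edges of this tree at $o$ are wires of $N_P$.*

We prove this by testing the LP solution on a random set of destinations of bounded size.

### 6.1 Chains and blocks

Give each cell two new vertices placed at its hubs. At every crossing $z$ of a cell $X$, insert a detour from $z$ to the nearby hub and back. It consists of two wires of mass $m(z)$ and length $O(\pi_X(z))$. The inner wire belongs to $X$, and the outer one to its parent. If several cells share the crossing, insert the detours in the order of nesting. A crossing link first becomes a wire, which belongs to the smallest node containing both its ends.

The hubs of each cell now separate its inside from its outside. The added weight is $O(\beta^2)w(P)$. In the setting of Proposition 1(d), give the hub $u(\theta)$ the $\varphi$-value $\theta$. A lateral crossing uses the hub at the cut that it passes. We take the detours long enough to keep $\varphi$ 1-Lipschitz along edges.

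The *rank* of a cell is the number of steps to its nearest ordinary proper ancestor. Fix an integer $q\ge1$, and define the following.

- A *chain* is a straight cell of rank $q$.
- The *members* of a chain are its maximal ordinary descendants. Their intervals tile its interval.
- The *highway* of a chain is its part outside its members.
- A *block* is the root or a member of a chain.
- The chains *of* a block are the maximal chains inside it. The rest of the block is its *own part*.

By Proposition 1, blocks are nested to depth at most $R$. The numbers of chains of a block, and of bundles in its own part, are bounded in terms of $R$ and $q$. All chains together have size at most $R\,w(P)$.

Split the members of each chain $C$ into consecutive *groups*, closing a group as soon as its total size reaches $\beta d(C)/R^2$. Write $d(G)$ for the total size of a group $G$, and $d^*(C)$ for the largest group size in $C$.

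Below, every block $X$ selects one destination for each bundle in its own part, and one for each group of its chains that contains terminals. The root also selects one for $o$. Let $S(X)$ be the set selected by $X$ and the blocks containing it. Then $|S(X)|\le r_q$, where $r_q$ depends only on $q$, $R$ and $\beta$.

To choose $q$, take $q_1<q_2<\cdots$ with $2^{q_i-q_{i+1}}r_{q_i}R^2\le\beta$. For $q=q_i$, call a member *coarse* if its rank is at most $q_{i+1}$. Call a highway link coarse if it lies in the shell of a cell of rank less than $q_{i+1}$.

Each object is coarse for at most one $i$. Over all $i$, the coarse members have total size at most $R\,w(P)$, and the coarse links have weight at most $w(P)$. Choose $i\le\lceil R^2/\beta\rceil$ for which the coarse members have size $O(\beta/R)w(P)$ and the coarse links have weight $O(\beta)w(P)$.

All other members and highway links of a chain $C$ have size or length $O(2^{q_i-q_{i+1}})d(C)$, by Proposition 1(d) and (N1). In particular,
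$$R\sum_Cd^*(C)=O(\beta)w(P).\tag{13}$$

### 6.2 The test set

Partition $D$ into *classes* according to the images of the destinations. There is one class for $o$, one for each bundle in the own part of the root, and one for each group with terminals in a chain of the root. From each class $Q$, the root selects a destination $s_Q$ minimizing $\Lambda^{s_Q}(P)$. Move the probability $\mu(Q)$ to $s_Q$, and call the new distribution $\mu'$. With $\Lambda'=\sum_s\mu'_s\Lambda^s$, we have
$$\Lambda'(P)\le\sum_s\mu_s\Lambda^s(P).$$

*Keep* one terminal from each bundle, and include the images in $P$ of the destinations $s_Q$ among the kept terminals. The other blocks select arbitrary destinations that are mapped to kept terminals in the bundles and groups concerned.

Independently for every group $G$, draw $k$ members with replacement, choosing $X'$ with probability $d(X')/d(G)$. The constant $k$ is fixed in Lemma 9. Define *multipliers* by $\omega(P)=1$ and
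$$\omega(X')=\omega(X)\,\frac{d(G)}{k\,d(X')}\cdot(\text{number of times }X'\text{ is drawn}),$$
where $G$ is a group in a chain of the block $X$. Every multiplier has mean 1. A block is *sampled* if its multiplier is positive.

The test set $S$ consists of the destinations selected by the sampled blocks. Its size is bounded by a constant. We require $r$ to exceed this constant, so that the tree $T_{S\cup\{s_0\}}$ exists.

Let $N^\circ$ be obtained from the network by deleting all highways and placing the members of each chain in series. That is, consecutive hubs are identified, and the two extreme hubs are identified with the hubs of the chain. Each member $X'$ also gets a new wire of length $L(X')$ between its hubs, called its *bus*, which belongs to its own part. In the *weighted cost* of a tree in $N^\circ$, the wires and loads in the own part of a block $X$ are multiplied by $\omega(X)$.

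### 6.3 From the LP solution to a tree on the test set

**Lemma 8** *There is a random tree in $N^\circ$, containing the images of $S$, whose expected weighted cost under $\mu'$ is at most (12). Given the sample, it contains each link $e$ with probability at most $m_e$.*

*Proof* Choose a uniformly random threshold in the interval of every member. Map each highway vertex $x$ to the hub that lies between the thresholds enclosing $\varphi(x)$. Map each highway edge to the buses whose thresholds it passes. By Proposition 1(d), the image of an edge $e$ has expected length at most $(1+2\beta)|e|$.

Let $T$ be the subtree of $T^+_{S\cup\{s_0\}}$ spanning $S$. The sketch and this map send $T$ into $N^\circ$. Subdivide $T$ so that each edge is mapped to one edge or one vertex. The *core* of $T$ is the subtree spanning the destinations $s_Q$, which is $T[S(P)]$.

In a chain of a sampled block $X$, we *allow* two kinds of buses.

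1. We allow the buses in the image of $T[S(X)]$.
2. This image is connected and contains $o$, so the hubs of the chain that it contains form a prefix and a suffix. It contains a hub of every group with terminals. At most two groups therefore have terminals and also a hub outside the image. We allow all buses of these groups.

In chains of unsampled blocks, all buses are allowed, since their multipliers are zero.

Direct the edges of $T$ outside the core away from the core. Call the resulting arcs of $N^\circ$ *usable*, except those on buses that are not allowed. Allowed buses are usable in both directions.

We claim that for each sampled block $X$ with terminals, every vertex in $X$ of the image of $T[S(X)]$ is reachable from the image of the core by usable arcs. For the root, all buses of this image are allowed. Suppose that the claim holds for $X$, and let $X'$ be a sampled member with terminals in one of its chains. The buses of the second kind make both hubs of $X'$ reachable.

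Consider the path in $T[S(X')]$ from the core to a vertex mapped into $X'$. After its last visit to a hub of $X'$, its image stays in $X'$. The same holds for the whole path if it visits neither hub. All buses on this part are allowed, because $S(X')\subseteq S(X'')$ for every block $X''$ inside $X'$. This proves the claim.

Give each core vertex as floor the largest power of its outgoing non-core edges. Merge the core vertices that have the same image, using Lemma 1. Extend the resulting tree along usable arcs until it contains the images of $S$. By (N3), the expected load at each vertex $x$ is at most $\Lambda'(x)$. By (N2), each edge $e$ other than a bus is used with probability at most $m_e$. Both bounds hold for every sample, and the multipliers have mean 1. So these loads and wires contribute at most $\sum\Lambda'(x)+\sum m_e|e|$, summed over the vertices and non-skeleton wires outside the highways.

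The buses of a group $G$ in a chain of $X$ have weighted length at most $(1+2\beta)\omega(X)d(G)$. By (13), the buses of the second kind contribute $O(\beta)w(P)$.

A bus of the first kind is caused by a highway edge in the image of $T[S(X)]$. For a wire or a coarse link, bound the probability of this event by $m_e$. For any other link, bound it by $z^{S(X)}_e$, using Lemma 2(a). *These bounds do not depend on the sample.* This is the purpose of (1d).

We may therefore again replace the multipliers by their means. The expected weighted length of these buses in a chain $C$ is at most $1+2\beta$ times the sum of the corresponding terms $m_e|e|$ and $z_e^{S(X)}|e|$. Apply (N4) to each $s_Q\in S(X)$, and average under $\mu'$. The terms $z_e^{S(X)}|e|$ add up to at most
$$\sum_{x\text{ in the highway of }C}\Lambda'(x)+O(r_q2^{q_i-q_{i+1}})\,d(C).$$
Over all chains, the error terms and the coarse links contribute $O(\beta)w(P)$. Each vertex and each wire has been charged once, and (12) follows. □

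### 6.4 From the test set to all terminals

For a member $X$ and $\lambda\in[0,1]$, place sources of probabilities $\lambda$ and $1-\lambda$ at its hubs. Let $F_X(\lambda)$ be the least cost of any tree of wires and links that contains the hubs and the kept terminals of $X$. By Proposition 1(c), $F_X\le R\,d(X)$. The path between the hubs is no longer than the cost of the tree. Hence $F_X$ is $R\,d(X)$-Lipschitz, and an optimal tree has all its vertices within tree distance $2R\,d(X)$ of each hub.

Define $\widehat F_X(\lambda)$ in the same way for the sample. It is the least weighted cost of a tree of $N^\circ$ inside $X$ that contains the hubs and the terminals selected by the sampled blocks within $X$. Here the multipliers are computed starting from $\omega(X)=1$. Put $\mathrm{err}(X)=\sup_\lambda\big(F_X(\lambda)-\widehat F_X(\lambda)\big)^+$.

**Lemma 9** *For a sufficiently large constant $k$, every member $X$ satisfies*
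$$\mathbb E\,\mathrm{err}(X)\le\sum_{C\text{ chain of }X}\Big(2R\,d^*(C)+\frac\beta R\,d(C)+\sum_{X'\text{ member of }C}\mathbb E\,\mathrm{err}(X')\Big).\tag{14}$$

*Proof* Take a tree attaining $\widehat F_X(\lambda)$. It *traverses* a member if it joins the hubs of that member within the member. It traverses a group if it traverses all its members.

The tree enters a chain only at its ends, and it meets every group with terminals. An untraversed group with terminals must therefore contain the first or the last untraversed member. There are at most two such groups in each chain.

Inside an untraversed group $G$, the tree consists of subtrees without sources that hang from the end hubs of $G$. Delete them. If $G$ has terminals, attach its kept terminals to an end hub in the tree, by wires of length at most $R\,d(G)$.

In a traversed group $G$, all members see the same source probabilities $\lambda'$ and $1-\lambda'$ at their hubs. The weighted cost inside $G$ is at least
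$$\frac{d(G)}k\sum_{\text{draws }X'}\frac{F_{X'}(\lambda')-\mathrm{err}(X')}{d(X')}.$$
Replace this part by optimal trees for all members of $G$, at cost $\sum_{X'\in G}F_{X'}(\lambda')$. Loads outside $G$ do not change.

The functions $F_{X'}/d(X')$ are bounded by $R$ and are $R$-Lipschitz. Apply the variance bound for a sample mean on a fixed fine grid of values of $\lambda'$. For a constant $k$, the expected supremum over $\lambda'$ of the sampling error is then at most $\beta d(G)/R$. The draws in $G$ are independent of those inside its members. So the terms containing $\mathrm{err}(X')$ have mean $\sum_{X'\in G}\mathbb E\,\mathrm{err}(X')$.

The new tree contains all kept terminals of $X$, and the error bounds are uniform in $\lambda$. This proves (14). □

*Proof of Proposition 2* Take the tree of Lemma 8. For each class given by a group $G$, move its source along the tree to an end hub of $G$. In expectation, the cost for this source rises by at most the weight of the links in the members of $G$. By (8), (13) and Proposition 1(b), this is $O(\beta)w(P)$, where we assume $R\ge1/\beta$. The same bound holds after averaging over the sources.

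No source now lies strictly inside a group. Apply the replacement in the proof of Lemma 9 to the chains of the root. Attach each untraversed group to the hub that carries its source. By recursion on (14), and by (13), the expected unweighted cost of the new tree exceeds the former weighted cost by $O(\beta)w(P)$. Add the bundles, at cost $O(\beta)w(P)$. The tree now contains all terminals.

Finally, return each source to its true position. Its tree distance from the source representing its class is at most $O(R\max_Cd^*(C))$ plus the length of one bundle. This is again $O(\beta)w(P)$. Some outcome therefore satisfies (12). □

*Proof of Theorem 1* For each region $U$ of Section 5.1 with at least two terminals, take the trees of Proposition 2 for its pieces. Attach their wires at $o$ to the nearest points of $O_U$. This gives a tree containing all terminals of $U$.

Glue these trees together at the terminals $b$, in reverse order of removal. The result is a tree containing all destinations. Each source enters the tree of a piece at the vertex to which the sketch maps it. Hence the costs of the pieces add up.

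The trees $O_U$ and all added wires have total weight $O(\beta)w(N_0)$, by (4) and Lemma 6. Each vertex of $N_0$ with $\Lambda^s(x)>0$ lies in at most one piece. Observation 1, (N3), (N5) and (12) now give
$$\mathrm{OPT}\le(1+2\beta)\big((1+\varepsilon)^2+\varepsilon\big)\mathrm{LP}_r+O(\beta)\,\mathrm{LP}_r.$$
For $\beta$ small in terms of $\alpha$ and $\varepsilon$, this is at most $(1+5\varepsilon)\mathrm{LP}_r$. Replace $\varepsilon$ by $\varepsilon/5$. □

**Corollary 1** *For fixed $\alpha>2$ and $\varepsilon>0$, the shared multicast tree, shared broadcast tree, minimum energy multicast and minimum energy broadcast problems in the plane have polynomial-size relaxations of the form (1) with integrality gap at most $1+\varepsilon$.*

## 7 Conclusion and Future Work

The pair constraints of Ivanova and Haugland are the first level of a hierarchy whose gap tends to one, uniformly over all instances in the plane, for each $\alpha>2$. The restriction to the plane is needed. Minimum energy broadcast in three dimensions is APX-hard [20], so the theorem fails there unless P = NP.

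Two questions remain open. The proof uses $\alpha>2$ in Lemma 3, and does not settle the case $\alpha=2$. It also gives a value of $r$ far beyond practical use, because of the repeated pigeonhole arguments. The experiments in [1] suggest that the true convergence may be much faster.
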